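# Black-box Optimization without Convexity in About √d Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian search methods evaluate a whole batch of points at once, so a basic measure of their cost is the number of iterations. For their implicit natural gradient framework, Lyu and Tsang proved error $O(d^2\log T/T)$ after $T$ iterations, and $O(d\log T/T)$ with batches. They assume convexity, Lipschitz continuity, and strong convexity of the smoothed objective. We modify the update and replace all three assumptions by quasar-convexity, a condition along rays from the minimizer. The function may be nonconvex and discontinuous, and only the ranking of its values is used. For every fixed $\kappa>0$, the method reaches relative error $\epsilon$ in $\tilde O(d^{1/2+\kappa}\log(1/\epsilon))$ iterations with batches of polynomial size. The exponent $1/2$ cannot be lowered. A simpler variant runs in polynomial time and takes $\tilde O(d^{2/3}\log(1/\epsilon))$ iterations.

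## 1 Introduction

We consider minimizing a function $f$ on $\mathbb R^d$ that can only be evaluated. One *iteration* queries a batch of points in parallel. Natural evolution strategies [1] and information-geometric optimization [2] draw the batch from a Gaussian and then adapt its mean and covariance.

Lyu and Tsang [3] analyzed such a framework, INGO, which updates the inverse covariance. Their black-box theorem gives the rate $O(d^2\log T/T)$. With isotropic covariance and $d$ orthogonal samples per iteration, they obtain $O(d\log T/T)$. The theory does not cover the nonconvex $\ell_{1/2}$-Ellipsoid in their experiments. Later analyses of full covariance updates treat convex bandits [4] and quadratics [5].

For convex functions, other methods need fewer iterations. Cutting planes take $\tilde O(d\log(1/\epsilon))$, and accelerated Gaussian smoothing takes $\tilde O(d^{1/3}\epsilon^{-2/3})$ [6, 7, 8]. Bubeck et al. [6] also proved a lower bound of $\tilde\Omega(\sqrt d)$.

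Less is known without convexity. Accelerated methods for quasar-convex functions assume smoothness [9]. The work closest to ours is that of Lee and Valiant [10], who minimize discontinuous star-convex functions in polynomial time. They use Gaussian sampling inside an ellipsoid method, one cut at a time. We know of no earlier high-accuracy bound for this class that is sublinear in $d$.

The contributions of this paper are as follows.

- We give a rank-based Gaussian update with full covariance that converges geometrically on quasar-convex functions. It needs neither the optimal value nor the quasar parameter.
- We prove that $\tilde O(d^{1/2+\kappa}\log(1/\epsilon))$ iterations suffice, with no condition number. This determines the optimal exponent of $d$ for this nonconvex class.
- We give an explicit polynomial-time version with exponent $2/3$.

Several ingredients come from earlier work:

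- Quantile weights appear in [2], and cuts from Gaussian averages of star-convex functions appear in [10].
- Reusing one batch by importance weighting follows [6, 7]. Moving toward an online learner's guess is the momentum scheme of [11].
- Lemma 4 combines Lewis's maximal determinant argument and the polynomial approach to Pisier's $K$-convexity bound (see [12]) with the Hessian positivity behind Hu's correlation inequality [13]. Bizeul and Klartag [14] prove a related Gaussian comparison for log-concave vectors.
- The growing subspace in Lemma 7 is in the spirit of the projected volume method [15].

## 2 Notation and Symbols

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The letters $z,Z,\xi$ denote standard Gaussian vectors. Hermite coefficients refer to the orthonormal basis of Gaussian $L^2$. The operator
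$$U_r\phi(Z)=\mathbb E_z\,\phi(rZ+\sqrt{1-r^2}\,z)$$
multiplies the Hermite component of degree $j$ by $r^j$. The symbols $c,c_1,c_2,\dots$ are positive absolute constants.

The search distribution is $P_t=\mathcal N(\mu_t,\Sigma_t)$, with $\Sigma_t=C_tC_t^\top$. In its coordinates the minimizer $x^*$ is
$$y_t=C_t^{-1}(x^*-\mu_t).$$

## 3 Natural Gradient without Convexity

### 3.1 The Function Class

Let $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be Borel, with minimizer $x^*$ and finite minimum $f^*$. We call $f$ *$\alpha$-quasar-convex*, for $\alpha>0$, if
$$f(x^*+\lambda(x-x^*))-f^*\le\lambda^\alpha\,(f(x)-f^*)\qquad\text{for all }x\text{ and }0<\lambda\le1.\tag{1}$$

For differentiable $f$, this is the usual condition $\langle\nabla f(x),x-x^*\rangle\ge\alpha(f(x)-f^*)$. Convex and star-convex functions satisfy it with $\alpha=1$, and the $\ell_{1/2}$-Ellipsoid satisfies it with $\alpha=1/2$. Values on different rays from $x^*$ need not be related at all.

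We are given $\mu_0$ and $D>0$ with $\|x^*-\mu_0\|\le D$. We assume that
$$\Delta=\sup_{\|x-\mu_0\|\le D}f(x)-f^*$$
is finite. The algorithm does not know $\alpha$, $f^*$ or $\Delta$.

### 3.2 A Rank-based Gradient

For a level $\ell_t$, define
$$h_t(y)=\mathbf 1\{f(\mu_t+C_ty)>\ell_t\},\qquad g_t=\mathbb E[h_t(z)z],\qquad H_t=\mathbb E[h_t(z)(zz^\top-I)].$$
These are the natural gradients of $P_t(f>\ell_t)$ in whitened coordinates.

The matrix $H_t$ may be indefinite. However, (1) makes $h_t$ nondecreasing along rays from $y_t$. As Lemma 2 shows, this gives
$$Y_t:=\operatorname{tr}H_t-\langle g_t,y_t\rangle\ge0.\tag{2}$$

The number $Y_t$ is the rate at which $P_t(f>\ell_t)$ would fall if we contracted $P_t$ toward $x^*$. Our update imitates that contraction, using a guess in place of $x^*$. It contracts only in directions in which the samples locate $x^*$, and expands in the others.

## 4 Update Rule for Gaussian Sampling

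### 4.1 Stochastic Update

Let $K$ be the number of stages, and let $c_1$ be a large integer. For a parameter $\Gamma\ge\sqrt d$ chosen below, set
$$R=(dK)^{c_1},\quad L=\log R,\quad \delta=\frac1{24K},\quad \tau=\frac1{\lceil100\Gamma\rceil},\quad \eta=\tau R^{-4}.$$
From estimates $\hat g_t,\hat H_t$ we form the affine function
$$V_t(x)=\operatorname{tr}\hat H_t-\langle\hat g_t,C_t^{-1}(x-\mu_t)\rangle+\Gamma\|\hat g_t\|+2\delta.$$

A subroutine, the *guide*, supplies a guess $m$ for $x^*$ and may reject a step. If it accepts, we put $a_t=V_t(m)$, choose a symmetric matrix $0\preceq S_t\preceq2I$, and update
$$\mu_{t+1}=\mu_t+\eta(m-\mu_t)-\eta\Gamma\,C_t\frac{\hat g_t}{\|\hat g_t\|},\qquad C_{t+1}^{-1}=\big((1-\eta)I+\eta S_t\big)C_t^{-1}.\tag{3}$$
Here $0/0=0$. As in INGO, the inverse covariance receives a positive semidefinite increment. In (3) it is also discounted by $(1-\eta)^2$, and the mean has momentum.

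**Algorithm 1: General Framework**

Start with $C_0=DI/(10\sqrt d)$ and $t=0$. Run $K$ *stages*, restarting the guide in each. A stage repeats the following *pass* until $1/\eta$ steps have been accepted.

1. Obtain $m$ from the guide.
2. For each $0\le i<\tau/\eta$, draw a group of samples from $\mathcal N(m+(1-\eta)^i(\mu_t-m),\Sigma_t)$. Query all groups as one batch.
3. Process the groups in order, stopping at a rejection or at the end of the stage:
   - Weight the samples by the likelihood ratio of the current $P_t$ to their sampling law.
   - From half of them, form the weighted empirical tail $\hat P_t(f>\ell)$. Let $\ell_t$ be the least $\ell$ at which it is at most $1/4+6t\eta\delta$.
   - From the other half, estimate the Hermite coefficients of $h_t$ up to degree $k$. Call the resulting polynomial $\hat h_t$, and compute $\hat g_t,\hat H_t,V_t$ from it.
   - Unless the guide rejects $V_t$, apply (3) and increase $t$ by one.
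4. Send the guide the rejected $V_t$, if there is one, and the function $\bar V=\frac\eta\tau\sum V_t/a_t$, summed over the accepted steps of this pass.

Return the best point queried. Stop early if an operation is undefined or if the iteration bound in Section 5 is exceeded.

### 4.2 Two Versions

*Stage coordinates* are $C_{t_0}^{-1}(x-\mu_{t_0})$, where $t_0$ is the first step of the stage.

**Explicit version.** Take $k=3$, $W=c_3d\sqrt L$ and $\Gamma=W^{2/3}$. Let $S_t$ be twice the projection onto the eigenvectors of $\hat H_t$ with eigenvalue above $a_t/(4d)$. The guide rejects when $V_t(m)<\delta+\Gamma\|\hat g_t\|/2$. After each pass it updates, in stage coordinates,
$$m\leftarrow m+\frac{\Gamma^2}{200}\,\gamma,\qquad \gamma=\nabla\bar V+\frac{\nabla V_t}{\Gamma\|\hat g_t\|}.\tag{4}$$
The last term is present only if $V_t$ was rejected. Appendix C gives the first guess of each stage.

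**Transport version.** This version has a parameter $\rho$ and uses higher Hermite coefficients. It chooses $S_t$ by solving an optimal transport problem. Its guide makes at most one additional batch of queries per pass. Appendix B gives the construction.

## 5 Convergence Rate

Both theorems assume the setting of Section 3.1, with $d\ge2$ and $K\ge1$.

**Theorem 1.** *Let $1/d\le\rho\le1/2$. The transport version uses*
$$T=O\big(K\sqrt{d/\rho}\,\log^2(dK)\big)\ \text{ iterations, each with at most }\ N=(dK)^{O(\log d/\log(1/\rho))}\ \text{ queries}.$$
*With probability at least $9/10$, its output satisfies*
$$f(\hat x)-f^*\le\Delta\,e^{-c\alpha K}.$$

**Remark.** Error $\epsilon\Delta$ requires $K=O(1+\alpha^{-1}\log(1/\epsilon))$. For fixed $0<\kappa\le1/2$, the choice $\rho=\min\{1/2,d^{-2\kappa}\}$ gives $\tilde O(d^{1/2+\kappa}K)$ iterations with $N=(dK)^{O(1/\kappa)}$. The choice $\rho=1/2$ gives $\tilde O(\sqrt d\,K)$ iterations with quasi-polynomial batches. Independent parallel runs amplify the success probability.

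**Remark (optimality).** Theorem 1 of [6] gives a random $O(1)$-Lipschitz convex function on the unit ball with the following property. If $T\log T\le c\sqrt{d/\log(dN)}$, then with probability at least $1/2$ every point queried in $T$ batches of size $N$ has error at least $1/(4\sqrt T)$. Extended by $+\infty$, this function belongs to our class. So the exponent $1/2$ is optimal already for $\alpha=1$ and $\epsilon=1/d$, even with quasi-polynomial batches.

**Remark (the assumption).** Monotonicity along rays would not be enough. Fix random signs, let $j(x)$ be the number of leading coordinates of $x$ having these signs, and put $f=1-j/d$. All sublevel sets are convex. If the best value of $j$ seen so far is $j_0$, the signs after position $j_0+1$ are still uniform. By a union bound, halving the error takes $\Omega(d/\log(dN))$ iterations.

Theorem 1 bounds queries and iterations, but not the computation between batches. The next result bounds that too.

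**Theorem 2.** *The explicit version has the same error guarantee with $O(Kd^{2/3}\log^{1/3}(dK))$ iterations. It uses $(dK)^{O(1)}$ queries, real arithmetic operations and eigendecompositions.*

## 6 Conclusions

A Gaussian search method can converge geometrically, at the optimal exponent of the dimension, without convexity or continuity. The results concern a modified update and much larger batches than those in [3], and we make no empirical claim. For quasar-convex functions, it remains open whether $\tilde O(\sqrt d\log(1/\epsilon))$ iterations are possible with polynomial batches, or in polynomial time.

## A Analysis of the General Framework

In the appendices, implied constants do not depend on $c_1$, which is fixed last. Hence any quantity of size $(dKL)^{O(1)}$, including $\Gamma$, may be assumed to be at most $\sqrt R$. We write "poly" for $R^{O(1)}$.

For the analysis, we stop the run at the first failure of a probabilistic guarantee, or when a stage reaches $R$ passes. We will show that this limit is not reached.

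**Lemma 1.** *Groups of size $\mathrm{poly}\cdot(3d+3)^k$ ensure that, with probability at least $0.99$, every attempted step satisfies*
$$\sup_\ell|\hat P_t(f>\ell)-P_t(f>\ell)|\le\eta\delta,\qquad \|\hat h_t-h_t^{\le k}\|_{L^2}\le R^{-4},$$
*where $h_t^{\le k}$ is the Hermite truncation. In particular, $\hat g_t$, $\hat H_t$ and $\operatorname{tr}\hat H_t$ have Euclidean errors at most $R^{-3}$.*

*Proof.* A group is independent of the steps taken earlier in its pass. Whiten by its sampling law. A pass has at most $\tau/\eta$ steps and $\|S_t-I\|\le1$. So (3) shows that $P_t$ becomes $\mathcal N(u,BB^\top)$ with
$$\|u\|\le2\Gamma\tau\le\tfrac1{50},\qquad\|B-I\|_F\le2\tau\sqrt d\le\tfrac1{50}.$$
Let $w$ be the likelihood ratio. In an eigenbasis of $BB^\top$, with eigenvalues $v_i$,
$$\mathbb Ew^3=\prod_i v_i^{-1}(3-2v_i)^{-1/2}e^{3u_i^2/(3-2v_i)}=e^{O(\|u\|^2+\sum_i(v_i-1)^2)}=O(1).$$

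With $n$ samples, the expected supremum in the first claim is $O(n^{-1/2})$. To see this, symmetrize, sort the samples by value, and apply the $L^2$ maximal inequality to the signed partial sums.

There are at most $(d+1)^k$ Hermite polynomials of degree at most $k$. Each has fourth moment at most $9^k$, by hypercontractivity. By Cauchy–Schwarz under $P_t$, each weighted coefficient estimate has variance $O(3^k/n)$. Markov's inequality and a union bound over the polynomially many attempts finish the proof. ∎

For $0<\rho\le1/2$, put $\bar\rho=\sqrt{1-\rho^2}$ and define
$$G(Z)=\bar\rho^{-1}\mathbb E_z[h_t(\rho Z+\bar\rho z)z],\qquad \chi(Z)=\rho\langle G(Z),Z\rangle+\mathbb E_z[h_t(\rho Z+\bar\rho z)(\|z\|^2-d)].$$

**Lemma 2.** *For every $Z$, we have $\|G(Z)\|\le2$ and $\langle G(Z),y_t\rangle\le\chi(Z)$. Moreover,*
$$G=\rho^{-1}\nabla U_\rho h_t,\qquad \mathbb EG=g_t,\qquad \mathbb E[GZ^\top]=\rho H_t,\qquad \mathbb E\chi=\operatorname{tr}H_t.$$
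*Consequently (2) holds, and if $\|y_t\|\le R$ then*
$$V_t(x^*)\ge Y_t+\Gamma\|\hat g_t\|+\delta.\tag{5}$$

*Proof.* The bound on $G$ follows from $0\le h_t\le1$. By (1), the function
$$s\mapsto\mathbb E_z\,h_t\big(y_t+s(\rho Z+\bar\rho z-y_t)\big)$$
is nondecreasing for $s>0$. Differentiating the Gaussian density shows that its derivative at $s=1$ is $\chi(Z)-\langle G(Z),y_t\rangle$.

The identities follow by Gaussian integration by parts. In particular, the two terms of $\chi$ have means $\rho^2\operatorname{tr}H_t$ and $\bar\rho^2\operatorname{tr}H_t$. Averaging over $Z$ gives (2). The estimation error in $V_t(x^*)$ is at most $(1+R)R^{-3}\le\delta$, which gives (5). ∎

Write $m_t=C_t^{-1}(m-\mu_t)$. For both versions we will verify the following properties.

- **(P1)** At each accepted step, $a_t\ge\delta$ and $\|m_t-y_t\|+\Gamma\le\sqrt R$.
- **(P2)** At each accepted step, $\operatorname{tr}((2I-S_t)H_t)\le a_t/2+\delta/2$.
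- **(P3)** In each stage, $\eta\sum_tV_t(x^*)/a_t\le c_2$, where the sum is over accepted steps.

**Lemma 3.** *If (P1) holds before step $t$, then $\|y_t\|\le R/2$. If (P1)–(P3) hold throughout, then $f(\hat x)-f^*\le\Delta e^{-c\alpha K}$.*

*Proof.* By (3),
$$\|y_{t+1}\|\le(1+\eta)\big[(1-\eta)\|y_t\|+\eta(\|y_t-m_t\|+\Gamma)\big]\le\|y_t\|+2\eta\sqrt R.$$
Since $\|y_0\|\le10\sqrt d$ and $t\eta\le K$, the first claim follows.

For an accepted step, let
$$s_t=\frac{\eta}{2(1+V_t(x^*)/a_t)}.$$
Draw $X\sim P_{t+1}$ and put $X'=x^*+(1+s_t)(X-x^*)$. The map $(u,B)\mapsto\mathbb Eh_t(u+Bz)$ has gradient $(g_t,H_t)$ at $(0,I)$. Its second derivatives nearby are bounded by $d^{O(1)}$, because $h_t$ is bounded. The parameters of $X'$ are within $O(\eta R)$ of $(0,I)$, so the Taylor remainder is at most $\eta\delta$. Hence
$$\Pr(f(X')>\ell_t)-P_t(f>\ell_t)\le\eta\Big[\Big\langle g_t,\,m_t-\Gamma\frac{\hat g_t}{\|\hat g_t\|}\Big\rangle+\operatorname{tr}((I-S_t)H_t)\Big]+s_tY_t+\eta\delta.$$
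By Lemma 1, the definition of $a_t$ and (P2), the bracket is at most $-a_t/2+3\delta$. By (5), $s_tY_t\le\eta a_t/2$. The right side is therefore at most $4\eta\delta$.

By (1), the event $f(X')\le\ell_t$ implies
$$f(X)\le\ell':=f^*+(1+s_t)^{-\alpha}(\ell_t-f^*).$$
Using Lemma 1 twice gives $\hat P_{t+1}(f>\ell')\le1/4+6(t+1)\eta\delta$. Thus $\ell_{t+1}\le\ell'$ at every attempt of step $t+1$.

Since $P_0(f>f^*+\Delta)\le1/100$, we have $\ell_0\le f^*+\Delta$. The thresholds never exceed $1/2$, so each $\ell_t$ is a queried value. Jensen's inequality and (P3) give $\sum_ts_t\ge1/(2+2c_2)$ in every stage. Multiplying the contraction factors proves the second claim. Omitting the last step loses only $s_t\le\eta$. ∎

We record two more consequences of (3). Within a stage,
$$\|C_t^{-1}C_{t_0}\|\le(1+\eta)^{1/\eta}\le e.\tag{6}$$
Unrolling the recursion for $C_t^{-1}$, with $w_t=\eta(1-\eta)^{t_0-1-t}$, gives
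$$y_{t_0}=(1-\eta)^{t_0}y_0+\sum_{t<t_0}w_tS_ty_t+(\text{a known vector}).\tag{7}$$
Here $\sum_tw_t\le1$. If the earlier stages satisfy (P1) and (P3), the known vector has norm at most $2R$, and
$$\sum_{t<t_0}w_t\frac{V_t(x^*)}{a_t}\le c_2\sum_{j\ge0}e^{-j}\le2c_2.\tag{8}$$

## B Proof of Theorem 1

We use the following known facts.

- **Brenier's theorem [16].** If $X\in L^2$ and a coupling with $z$ maximizes $\mathbb E\langle X,z\rangle$, then $X=\nabla v(z)$ for a convex function $v$.
- **Weak transport duality [17].** For integrable laws, the infimum of $\mathbb E\|\xi-\mathbb E[X\mid\xi]\|$ over couplings equals the supremum of $\mathbb Eu(\xi)-\mathbb Eu(X)$ over convex 1-Lipschitz functions $u$.
- **Markov's polynomial inequality.** A polynomial $p$ of degree at most $n$ satisfies $|p'(0)|\le4n^2\max_{[0,1/2]}|p|$.
- **Prékopa and Brascamp–Lieb [18].** Marginals of log-concave functions are log-concave. A density proportional to $\phi(u)e^{-\|u\|^2/2}$, with $\phi$ log-concave, has covariance at most $I$.
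- **Log-concave variables [19].** If a real log-concave variable $X$ has mean $a$ and standard deviation $s>0$, then its density is at most $1/s$. Also $\Pr(X\le a)\ge1/e$ and $\Pr(|X-a|>rs)\le e^{1-r}$.

### B.1 Choosing the Covariance Update

The next lemma holds for an arbitrary bounded random vector. This is what lets us work without convexity of $f$.

**Lemma 4.** *Let $n=\lceil10L\rceil$ and $A=4n^2$. Suppose $\mathbb EX=0$ and $\|X\|\le R$. There is a symmetric matrix $0\preceq S\preceq2I$ such that:*

*(a) every coupling of $X$ with $z$ satisfies $\operatorname{tr}\big((2I-S)\mathbb E[Xz^\top]\big)\le d$;*

*(b) some coupling of $X$ with $\xi$ satisfies $\mathbb E\|S\xi-A\,\mathbb E[X\mid\xi]\|\le1/R$.*

*Proof.* Let $X'=X+\epsilon_0z'$, where $z'$ is an independent standard Gaussian and $\epsilon_0=1/(2A\sqrt dR)$. Let $\mathcal M$ be the set of matrices $\mathbb E[X'z^\top]$ over all couplings. It is compact, convex, and invariant under right multiplication by orthogonal matrices. It contains $\epsilon_0I$ and every matrix $\mathbb E[Xz^\top]$.

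Choose $B\in\mathcal M$ of maximal determinant. By polar decomposition we may take $B\succ0$. First-order optimality gives $\operatorname{tr}(B^{-1}M)\le d$ for all $M\in\mathcal M$. Orthogonal invariance then gives $\|B^{-1}M\|_*\le d$.

Obtain $S$ from $B$ by capping its eigenvalues at 2. Since $(2-b)_+b\le1$, we have $\|(2I-S)B\|\le1$. This proves (a).

The coupling that realizes $B$ maximizes $\mathbb E\langle B^{-1}X',z\rangle$. Thus $B^{-1}X'=\nabla v(z)$ with $v$ convex, and
$$\mathbb E\nabla v=0,\qquad\mathbb E[\nabla v(z)z^\top]=I,\qquad\|\nabla v\|_{L^2}\le M_1:=2Rd/\epsilon_0.$$
For a convex 1-Lipschitz function $u$, set
$$\psi(r)=\mathbb E\langle\nabla u,U_r\nabla v\rangle=\sum_{j\ge1}\psi_jr^j.$$
Then $\sum_j|\psi_j|\le M_1$ and $\psi_1=\mathbb E\langle\nabla u(z),z\rangle$. For $0<r<1$, the Hermite expansion gives
$$r\psi'(r)=\mathbb E\operatorname{tr}\big[(\nabla U_{\sqrt r}\nabla u)(\nabla U_{\sqrt r}\nabla v)\big]\ge0,$$
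because both matrices are Hessians of convex functions. So $0\le\psi\le\psi(1/2)$ on $[0,1/2]$. Applying Markov's polynomial inequality to the degree-$n$ truncation gives
$$\psi_1\le A\psi(1/2)+AM_12^{-n}.$$
Jensen's inequality and the tangent inequality for $u$ now yield
$$\mathbb Eu(A\nabla v)\ge\mathbb Eu(AU_{1/2}\nabla v)\ge\mathbb Eu(z)+A\psi(1/2)-\psi_1\ge\mathbb Eu(z)-AM_12^{-n}.$$

By weak transport duality, there is a coupling with a standard Gaussian $\xi'$ such that
$$\mathbb E\|\xi'-AB^{-1}\mathbb E[X'\mid\xi']\|\le2AM_12^{-n}.$$
Extend this coupling to $X$. Since $\|B\|\le2R$,
$$\mathbb E\|B\xi'-A\,\mathbb E[X\mid\xi']\|\le4RAM_12^{-n}+A\epsilon_0\sqrt d\le1/R.$$

Finally, let $F=B^{-1}S$, which is a symmetric contraction. Put $\xi=F\xi'+(I-F^2)^{1/2}z''$ with $z''$ an independent standard Gaussian. Then $\mathbb E[B\xi'\mid\xi]=S\xi$, and conditional Jensen gives (b). ∎

A *certificate with slack $W$* for an unknown vector $y$ is a randomized procedure with the following properties. On any input $\xi$, it makes poly nonadaptive queries and returns a number $Q$ with $\mathbb E[Q^2\mid\xi]\le\mathrm{poly}\cdot(1+\|\xi\|^2)$. Its mean $q(\xi)=\mathbb E[Q\mid\xi]$ satisfies, for some possibly unknown constant $q_0$,
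$$q(\xi)\ge\langle\xi,y\rangle+q_0\ \text{ for every }\xi,\qquad \mathbb Eq(\xi)\le q_0+W.$$
Certificates and their slacks add under nonnegative linear combinations. A known vector has a certificate with slack zero.

**Lemma 5.** *Take $k=\lceil8L/\log(1/\rho)\rceil$. At an accepted step with $a_t\ge\delta$ and $\|y_t\|\le R$, one can choose $S_t$ satisfying (P2), together with a certificate for $S_ty_t$ with slack*
$$1+\frac{4Ad}{\rho}\cdot\frac{V_t(x^*)}{a_t}.$$
*Making these choices requires no queries.*

*Proof.* Let $\hat G$ be the pointwise projection of $\rho^{-1}\nabla U_\rho\hat h_t$ onto the ball of radius 2. The operator $\rho^{-1}\nabla U_\rho$ multiplies squared norms in degree $j\ge1$ by $j\rho^{2j-2}\le\rho^{j-1}$. Therefore
$$\|\hat G-G\|_{L^2}\le R^{-4}+\rho^{k/2}\le R^{-3}.$$

Choose a power of two $\beta$ in $[2d/(\rho a_t),\,4d/(\rho a_t)]$. Apply Lemma 4 to the known law of $X=\beta(\hat G(Z)-\mathbb E\hat G)$, and let $S_t$ be the resulting matrix. (If the estimated coefficients are rounded to rationals, only countably many laws occur, so this choice is measurable.) Part (a) and Lemma 2 give
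$$\operatorname{tr}((2I-S_t)H_t)\le\frac d{\beta\rho}+\frac{2\sqrt d}{\rho R^3}\le\frac{a_t}2+\frac\delta2.$$

Extend the coupling in part (b) to $Z$. The function $r(\xi)=S_t\xi-A\,\mathbb E[X\mid\xi]$ is known. On input $\xi$, the certificate draws $Z$ from its conditional law and forms a number $\omega$ as follows.

- If $\|Z\|>R$, put $\omega=2R$.
- Otherwise, use fresh queries to form unbiased estimates $\tilde\chi,\tilde G$ of $\chi(Z),G(Z)$, with root mean square errors at most $R^{-3}$. Put $\omega=\tilde\chi+R\|\tilde G-\hat G(Z)\|$.

It returns $Q=A\beta\omega+R\|r(\xi)\|$, which has the required second moment.

Lemma 2 and Jensen's inequality give $\mathbb E[\omega\mid Z]\ge\langle\hat G(Z),y_t\rangle$ for every $Z$. Hence
$$q(\xi)\ge\langle\xi,S_ty_t\rangle+q_0,\qquad q_0=A\beta\langle\mathbb E\hat G,y_t\rangle.$$
Moreover,
$$\mathbb E\omega-\langle\mathbb E\hat G,y_t\rangle\le Y_t+3R^{-2}+\mathbb E\big[(2R+|\chi|)\mathbf 1_{\|Z\|>R}\big]\le Y_t+\delta\le V_t(x^*).$$
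Together with $R\,\mathbb E\|r\|\le1$, this gives the stated slack. ∎

### B.2 Constructing the Guide

We first turn a certificate into forecasts that have small regret against orthogonal directions.

**Lemma 6.** *Suppose $\|y\|\le R$ and $y$ has a certificate with slack $W\ge1$. One can produce forecasts $b_1,b_2,\dots$, using one batch of size poly for each, with the following property. After seeing $b_j$, an adversary chooses $v_j$ orthogonal to $v_1,\dots,v_{j-1}$, with $\|v_j\|\le1$. For any such adversary, with probability at least $1-1/R$,*
$$\sum_{j\le J}\langle v_j,y-b_j\rangle\le W':=O(\sqrt L\,W)\qquad\text{for all }J\le R.$$
*Also, $\|y-b_1\|\le W'$ with probability at least $1-1/R$.*

*Proof.* Let $\Pi_j$ project onto the orthogonal complement of $v_1,\dots,v_{j-1}$. Maintain $n$ particles, each starting at $\zeta_1=0$.

At time $j$, each particle draws $z$, runs the certificate on $\zeta_j+\Pi_jz$, and reports $Q\,\Pi_jz$. Let $\bar b_j$ be the conditional mean of this report. The forecast $b_j$ is the average of the reports.

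If $v_j=0$, the particles do not move. Otherwise put $e_j=v_j/\|v_j\|$. Each particle independently sets $\zeta_{j+1}=\zeta_j+se_j$, where $s$ has density
$$1+\|v_j\|\,s\,\mathbf 1_{|s|\le\lambda}/\lambda$$
with respect to $\mathcal N(0,1)$. The perturbation is odd, so $\mathbb Es^2=1$ and $\mathbb E\|\zeta_j\|^2\le d$.

Put $\bar q(\xi)=q(\xi)-\langle\xi,y\rangle-q_0\ge0$. For one particle, define $\Psi_j=\mathbb E_z\,\bar q(\zeta_j+\Pi_jz)$. Then $\Psi_j\ge0$ and $\Psi_1\le W$. Given the past and $v_j$, the mean of $\Psi_{j+1}-\Psi_j$ is
$$\frac1\lambda\,\mathbb E_z\big[\bar q(\zeta_j+\Pi_jz)\langle v_j,z\rangle\mathbf 1_{|\langle e_j,z\rangle|\le\lambda}\big]=\frac1\lambda\langle v_j,\bar b_j-y\rangle+\mathrm{err}_j.$$
The constant $q_0$ cancels by symmetry. Cauchy–Schwarz therefore gives $\mathbb E|\mathrm{err}_j|\le\mathrm{poly}\cdot e^{-\lambda^2/8}$.

Sum over $j\le J$, average over the particles, and use $\Psi_{J+1}\ge0$. The sum in the statement is then at most $\lambda W$ plus three errors:

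- the truncation errors above;
- the sampling errors of the forecasts $b_j$;
- $\lambda$ times the average of the martingale parts of $\Psi$.

Given the past, the particles draw independently, and all second moments are at most poly. By the $L^2$ maximal inequality, the largest total error over $J\le R$ has expectation at most $\mathrm{poly}\cdot(e^{-\lambda^2/8}+n^{-1/2})$. Suitable $\lambda=O(\sqrt L)$ and $n=\mathrm{poly}$ make this at most $1/R$. Markov's inequality proves the first claim, with $W'=\lambda W+1$.

The adversary may know $y$. Taking $v_1$ to be the unit vector along $y-b_1$ proves the second claim. ∎

The directions produced by Algorithm 1 are not orthogonal. The next lemma removes that restriction.

**Lemma 7.** *Suppose both conclusions of Lemma 6 hold for a vector $u^*$, with bound $\Lambda\le\sqrt R$ in place of $W'$. One can produce log-concave probability measures $\nu_1,\nu_2,\dots$, supported within distance $2\Lambda+3\sqrt d$ of $u^*$, with the following property.*

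*After $\nu_i$, let an adversary supply $\omega_i=\mathbf 1_{K_i}e^{\psi_i}$. Here $\psi_i$ is affine, and $K_i$ is a convex set containing the ball of radius $2\sqrt L$ about $u^*$. Assume that*
$$\tfrac12\le\mathbb E_{\nu_i}\omega_i\le0.95,\qquad\mathbb E_{\nu_i}\omega_i^2\le1.$$
*If the interaction stops after $n\le R$ rounds, then*
$$\sum_{i\le n}\psi_i(u^*)+\frac n{100}\le O(L(\Lambda+1)).$$
*At most one forecast is used per round.*

*Proof.* Maintain a log-concave function $\phi$ and an orthogonal projection $\Pi$. Initially $\Pi=I$, and $\phi$ is the indicator of the ball of radius $r=\Lambda+3\sqrt d$ about $b_1$. Define
$$\Phi(p)=(2\pi)^{-d/2}\int\phi(u)\,e^{-\|\Pi(u-p)\|^2/2}\,du.$$
This function is log-concave, and initially $\sup\Phi\le1$.

Divide the rounds into epochs of length $n_0=\lceil100L\rceil$. At the start of an epoch, let $\Phi^*=\sup\Phi$ and take the next forecast $b$, beginning with $b_1$. Choose $p_0$ to maximize $\log\Phi(p)-2n_0\|p-b\|$. Optimality gives
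$$\|\nabla\log\Phi(p_0)\|\le2n_0,\qquad\langle\nabla\log\Phi(p_0),p_0-b\rangle=2n_0\|p_0-b\|.\tag{9}$$
In each round of the epoch, output $\nu_i\propto\phi(u)e^{-\|\Pi(u-p_0)\|^2/2}$, and then replace $\phi$ by $\phi\,\omega_i$.

We have $\nabla\log\Phi(p_0)=\Pi(\mathbb E_{\nu_i}u-p_0)$ and $\operatorname{Cov}_{\nu_i}(\Pi u)\preceq I$. By Cauchy–Schwarz, one round changes this gradient by at most $\|\omega_i\|_{L^2(\nu_i)}/\mathbb E_{\nu_i}\omega_i\le2$.

Let $v$ be the gradient at the end of the epoch. It lies in the range of $\Pi$. By (9), $\|v\|\le4n_0$ and $\langle v,p_0-b\rangle\ge0$. Concavity of $\log\Phi$ now gives, for every $p$,
$$\Phi(p)e^{-\langle v,p-b\rangle}\le\Phi(p_0)\le0.95^{n_0}\Phi^*.\tag{10}$$

Close the epoch in three steps: send $v/(4n_0)$ to the forecaster, multiply $\phi$ by $e^{-\langle v,u-b\rangle}$, and remove the direction of $v$ from $\Pi$. Call the new objects $\Pi'$ and $\Phi'$.

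If $v=0$, then (10) already bounds $\Phi'$. Otherwise, cover the projection of the support onto that direction by a grid of spacing $1/(4n_0)$, with at most $8n_0r+2$ points. Let $p_s$ be $p$ with its coordinate in that direction replaced by the grid value $s$. For $u$ in the support and the nearest $s$,
$$e^{-\|\Pi'(u-p)\|^2/2-\langle v,u-b\rangle}\le e^2\,e^{-\|\Pi(u-p_s)\|^2/2-\langle v,p_s-b\rangle}.$$
Sum over the grid, integrate, and apply (10). In both cases,
$$\sup\Phi'\le e^2(8n_0r+2)\,0.95^{n_0}\Phi^*\le e^{-n_0/100}\Phi^*.$$
Close a final incomplete epoch in the same way, at the cost of a factor $e^{O(L)}$. At the end, $\log\sup\Phi\le-n/100+O(L)$.

For a lower bound, use $\Phi(u^*)\ge\mathbb E\phi(u^*+z)$. The point $u^*+z$ leaves the initial ball with probability at most $1/9$. It leaves some $K_i$ with probability at most $1/R$, provided that each $K_i$ is a halfspace or all of $\mathbb R^d$. **We take this as part of the hypothesis on $K_i$**; then each has failure probability at most $e^{-2L}=R^{-2}$.

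On its support, $\log\phi$ is affine. With probability at least $1/2$, this affine function is no smaller at $u^*+z$ than at $u^*$. Therefore
$$\log\Phi(u^*)\ge-\log4+\sum_i\psi_i(u^*)-\sum_{\text{epochs}}\langle v,u^*-b\rangle.$$
The last sum is at most $4n_0\Lambda$. Comparing the two bounds proves the lemma. ∎

### B.3 Completing the Proof

*Proof of Theorem 1.* Set
$$W=(11+8c_2)Ad/\rho,\qquad\Gamma=L\sqrt W,\qquad\sigma=\Gamma/(6\sqrt L),$$
where $c_2$ is determined below. Choose $S_t$ by Lemma 5. We prove (P1)–(P3) by induction over the stages.

**The certificate.** The function $10\sqrt d\,\|\xi\|$ is a certificate for $y_0$ with slack $10d$. By (7), (8) and Lemma 5, the vector $y_{t_0}$ has a certificate with slack at most
$$10d+1+8c_2Ad/\rho\le W.$$
Its second moment bound is uniform over the stages, because $\sum_tw_t\le1$.

Apply Lemmas 6 and 7 in stage coordinates divided by $\sigma$. Thus $u^*=y_{t_0}/\sigma$ and $\Lambda=W'/\sigma$, and
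$$L(\Lambda+1)=O(L^2W/\Gamma+L)=O(\Gamma).$$

**The guide.** In pass $i$, let $m$ be the mean of $\nu_i$. Reject $V_t$ if $\nu_i(V_t<\delta)\ge1/10$.

For an accepted step, the inequality $\nu_i(V_t\le a_t)\ge1/e$ forces $a_t\ge\delta$. If $V_t$ has standard deviation $s>0$ under $\nu_i$, the density bound gives $1/e\le1/10+a_t/s$. Hence $s\le4a_t$.

By (6) and the support bound in Lemma 7,
$$\|m_t-y_t\|\le e\sigma(2\Lambda+3\sqrt d)=(dL)^{O(1)}.$$
This proves (P1). Lemmas 3 and 5 then give (P2), and (5) holds at every attempt.

**The feedback.** Let $\theta_i=\bar V_i(m)\le1$. This is $\eta/\tau$ times the number of steps accepted in pass $i$, so $\sum_i\theta_i\le1/\tau$. Under $\nu_i$, the variable $\bar V_i-\theta_i$ is centered and log-concave, with standard deviation at most 4. Its exponential tails give a small absolute constant $c_4$ such that
$$\|e^{c_4(\bar V_i-\theta_i)}-1\|_{L^2(\nu_i)}\le0.01.$$
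Define the feedback for Lemma 7 as follows.

- If there was no rejection, take $K_i=\mathbb R^d$ and $\psi_i=c_4(\bar V_i-\theta_i)-0.1$.
- If $V_t$ was rejected, it is nonconstant by (5). Choose $\vartheta\le\delta$ with $\nu_i(V_t<\vartheta)=1/10$. Take the halfspace $K_i=\{V_t\ge\vartheta\}$ and $\psi_i=c_4(\bar V_i-\theta_i)$.

The moment conditions of Lemma 7 hold in both cases. In the second case, (5) and (6) show that $K_i$ contains the ball about $u^*$ of radius $\Gamma/(e\sigma)\ge2\sqrt L$.

**The count.** At most $1/\tau+1$ passes end without a rejection. If the stage has $n$ passes, Lemma 7 gives
$$\frac{c_4}\tau\,\eta\sum_t\frac{V_t(x^*)}{a_t}+\frac n{100}\le O(1/\tau+\Gamma)=O(1/\tau).$$
Both terms on the left are nonnegative. So $n=O(\Gamma)<R$, the stage is completed, and (P3) holds. The implied constant does not depend on the constant in $W$, so it defines $c_2$ without circularity.

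The total failure probability is at most $0.01+2K/R<0.1$, and Lemma 3 gives the error bound. Each pass uses at most two batches. The number of iterations is therefore
$$O(K\Gamma)=O\big(KL^2\sqrt{d/\rho}\big).$$
The batch size is $\mathrm{poly}\cdot(3d+3)^k=R^{O(\log d/\log(1/\rho))}$. ∎

## C Proof of Theorem 2

*Proof.* We again verify (P1)–(P3) by induction. The rejection rule gives $a_t\ge\delta$. The choice of $S_t$ gives $\operatorname{tr}((2I-S_t)\hat H_t)\le a_t/2$, and (P2) follows from Lemma 1.

**The first guess.** Take $\rho=1/2$ in Lemma 2, and put $Y(Z)=\chi(Z)-\langle G(Z),y_t\rangle$. This variable is nonnegative, has mean $Y_t$, and has $L^2$ norm at most $2R$. For any unit vector $v$, split the expectation of $Y\langle Z,v\rangle$ at $|\langle Z,v\rangle|=5\sqrt L$. This gives
$$\big\|\mathbb E[\chi(Z)Z]-\tfrac12H_ty_t\big\|=\|\mathbb E[Y(Z)Z]\|\le5\sqrt L\,Y_t+\delta.$$

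The vector $\mathbb E[\chi(Z)Z]$ is a linear function of the Hermite coefficients of $h_t$ of degree at most 3, with coefficients of size $d^{O(1)}$. Let $p_t$ be twice its estimate from $\hat h_t$. By (5),
$$\|\hat H_ty_t-p_t\|=O(\sqrt L)\,V_t(x^*).$$
Writing $\hat H_t^+$ for the pseudoinverse, we have $S_t\hat H_t^+\hat H_t=S_t$ and $\|S_t\hat H_t^+\|\le8d/a_t$. Hence
$$\|S_ty_t-S_t\hat H_t^+p_t\|=O(d\sqrt L)\,V_t(x^*)/a_t.$$

Define the first guess of a stage from (7), replacing $y_0$ by 0 and each $S_ty_t$ by $S_t\hat H_t^+p_t$. By (8), its distance from $y_{t_0}$ is at most $10\sqrt d+O(c_2d\sqrt L)$. This is at most $W$ for a suitable $c_3$.

**The count.** Work in stage coordinates, and let $m^{(i)}$ be the guess in pass $i$. Accepted steps have $a_t\ge\Gamma\|\hat g_t\|/2$. By (6), the vector in (4) therefore satisfies $\|\gamma_i\|\le3e/\Gamma\le9/\Gamma$.

At a rejection, (5) gives $V_t(x^*)-V_t(m)>\Gamma\|\hat g_t\|/2$. In particular $\hat g_t\ne0$. With $\theta_i=\bar V_i(m^{(i)})$, it follows that
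$$\langle\gamma_i,y_{t_0}-m^{(i)}\rangle\ge\bar V_i(x^*)-\theta_i+\tfrac12\mathbf 1\{\text{pass }i\text{ ends in a rejection}\}.$$
Telescoping $\|y_{t_0}-m^{(i)}\|^2$ under (4) gives, after any $n$ passes,
$$\sum_{i\le n}\langle\gamma_i,y_{t_0}-m^{(i)}\rangle\le\frac{100W^2}{\Gamma^2}+\frac n4.$$
We have $W^2=\Gamma^3$ and $\sum_i\theta_i\le1/\tau$, and at most $1/\tau+1$ passes have no rejection. Consequently,
$$\sum_{i\le n}\bar V_i(x^*)+\frac n4\le100\Gamma+\frac2\tau\le\frac3\tau.$$

This proves $n=O(\Gamma)$ and (P3), with $c_2=3$. Each pass moves the guess by $O(\Gamma)$, so the next guess is within $W+O(\Gamma^2)$ of $y_{t_0}$. Together with (6), this maintains (P1).

Lemma 3 gives the error bound. There are $O(K\Gamma)=O(Kd^{2/3}L^{1/3})$ iterations. Since $k=3$, the batch size and the work per step are polynomial in $dK$, as is the number of steps. ∎
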